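# Optimal Scheduling via Stochastic Progress Bars

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of total completion time when job sizes are unknown and each running job shows a noisy progress bar. The scheduler must divide its time between learning which jobs are short and finishing them. For Poisson bars with $g$ levels, the best competitive ratio was known to lie between $1+g^{-1/3}/36$ and $1+(12/g)^{1/3}$, and this upper bound is vacuous for $g\le 12$. We determine the optimal asymptotic competitive ratio for every $g$, and for every other law of the bar. It is given by a variational formula that involves only a stopping problem for one job. We attain it with an algorithm that learns its stopping rules from a random sample of the jobs. For Poisson bars the ratio is $1+(c^*+o(1))g^{-1/3}$, where $c^*\in[0.349,0.731]$ is defined by a Brownian stopping problem. We also show that a strict ratio below $2$ is possible exactly when the bar is not almost surely constant.

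## 1 Introduction

Non-clairvoyant scheduling is a basic model of sequential decisions with missing information. A machine must process $n$ jobs of unknown sizes, and the goal is to minimize the sum of their completion times. With known sizes it is optimal to run the shortest job first (Smith, 1956). With unknown sizes, Round-Robin loses a factor of $2$, and no algorithm does better (Motwani et al., 1994).

One way past this factor is to supply predictions of the sizes (Purohit et al., 2018). Another is to learn the size distributions of recurring job types (Merlis et al., 2023). A third is to learn about each job while it runs. For example, an exact signal after a fraction $\alpha$ of each job gives the ratio $1+\alpha$ (Gupta et al., 2025; Benomar et al., 2025).

Feedback from a running job is usually noisy. Benomar et al. (2025) modelled this by a *stochastic progress bar*, which advances at the points of a Poisson process and has $g$ intermediate levels. The scheduler then faces a bandit-like dilemma: work spent on comparing two jobs delays whichever finishes first, but too little comparison puts them in the wrong order. They proved that the optimal ratio lies between $1+g^{-1/3}/36$ and $1+(12/g)^{1/3}$. The two excess terms differ by a factor of about $82$, and they left the range $g\le12$ as an open problem. Cosson et al. (2026) subsequently studied the case of one randomly timed signal per job.

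In this paper we determine the optimal ratio for every law of the bar, allowing an additive term proportional to the total size. If the sizes are drawn independently from a known distribution, the optimal scheduler is the classical index policy (Sevcik, 1974; Gittins, 1979), and each such distribution gives a lower bound. Our main result is that the best of these lower bounds is attainable on all inputs, by a scheduler that knows nothing about the sizes. In the terminology of Robbins (1951), this is a compound decision theorem.

Sampling jobs in order to choose among finitely many scheduling policies was used by Eliáš et al. (2024) and Benomar et al. (2025). Here the sizes may span arbitrarily many scales, and we must compete with all stopping rules. We handle the first difficulty by learning one scale at a time and adding the errors in a suitable norm. We handle the second by slowing each job down by a small random factor, which makes the class of all stopping rules learnable.

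Our contributions are as follows. First, we give an exact formula for the optimal asymptotic ratio. Second, we give an algorithm that comes arbitrarily close to it, with error terms that do not depend on the bar. Third, for Poisson bars we identify the coefficient of $g^{-1/3}$ in this ratio, and for the strict ratio we reduce the factor $82$ to less than $2.1$ as $g\to\infty$. Fourth, we characterize the bars for which the strict ratio is below $2$; they include the Poisson bar for every $g\ge1$.

## 2 Scheduling with Stochastic Progress Bars

This section defines the problem and states the lower bound. Table 1 collects the notation.

### 2.1 Problem Formulation

A *progress bar* is a random nondecreasing right-continuous function $\varphi:[0,1)\to[0,1]$ whose law is known. The *Poisson bar* of granularity $g$ is $\varphi(x)=\min\{\Pi(x),g\}/(g+1)$, where $\Pi$ is a Poisson process of rate $g$.

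An instance consists of hidden sizes $p_1,\dots,p_n>0$, fixed in advance. The jobs receive independent bars $\varphi_1,\dots,\varphi_n$. The *age* of a job is the amount of processing it has received. At age $t<p_j$, job $j$ displays $\varphi_j(t/p_j)$, and at age $p_j$ it is seen to complete.

The scheduler has one machine of unit speed. It may randomize, idle, share the machine, and preempt infinitely often. It is nonanticipating: changing what a job would show after age $t$ does not change the schedule while that job's age is at most $t$.

Let $\tau_1\le\dots\le\tau_n$ be the completion times and let $\mathrm{ALG}=\sum_k\tau_k$. The optimum with known sizes is
$$\mathrm{OPT}=\frac{S+P}{2},\qquad S=\sum_{i=1}^n\sum_{j=1}^n\min\{p_i,p_j\},\qquad P=\sum_{j=1}^n p_j .$$

**Definition 1 (strict ratio).** $\bar\rho$ is the infimum of all $c$ for which some scheduler satisfies $\mathbb E[\mathrm{ALG}]\le c\,\mathrm{OPT}$ on every instance.

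**Definition 2 (asymptotic ratio).** $\rho$ is the infimum of all $c$ for which some scheduler and some constant $C$ satisfy $\mathbb E[\mathrm{ALG}]\le c\,\mathrm{OPT}+CP$ on every instance.

Clearly $\rho\le\bar\rho\le2$. The additive term is of lower order on large instances. For i.i.d. sizes with finite mean, $P$ grows like $n$ and $\mathrm{OPT}$ like $n^2$.

We next define a problem with one job. A *rule* $\sigma\in[0,\infty]$ is a stopping time for the display of that job, possibly using an independent random seed. The job is run until it completes or reaches age $\sigma$. Abandoning it costs a *price* $r>0$, so the total cost is
$$\ell_r(\sigma)=\min\{\sigma,p\}+r\,\mathbf 1[\sigma<p].$$
For a finite measure $\mu$ on sizes, define
$$G_\mu(r)=\inf_\sigma\int\mathbb E[\ell_r(\sigma)\mid p]\,\mu(dp),\qquad H_\mu(r)=\int\min\{p,r\}\,\mu(dp).$$
Both functions are concave and nondecreasing, and both tend to $0$ at $0$. We have $H_\mu\le G_\mu\le 2H_\mu$, where the upper bound uses $\sigma=r$. Finally, put
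$$\rho^*=\sup_\mu\frac{\int_0^\infty G_\mu'(r)^2\,dr}{\int_0^\infty H_\mu'(r)^2\,dr},\tag{1}$$
where $\mu$ ranges over probability laws on $(0,\infty)$ with finite mean. The denominator equals $\mathbb E\min\{p,p'\}$ for independent $p,p'\sim\mu$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $P$, $S$ | Total size, and sum of pairwise minima |
| $\tau_k$ | Time of the $k$-th completion |
| $\bar\rho$, $\rho$ | Strict and asymptotic ratios |
| $\bar\rho_g$, $\rho_g$ | The same ratios for the Poisson bar |
| $\ell_r(\sigma)$ | Cost of rule $\sigma$ at price $r$ |
| $G_\mu$, $H_\mu$ | Optimal one-job cost with hidden and with known size |

### 2.2 Lower Bound on the Competitive Ratio

The following theorem is proved in Section 5.

**Theorem 1.** *Let the sizes be drawn independently from a law $\mu$ with finite mean. Then every scheduler satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\frac{n^2}{2}\int_0^\infty G_\mu'(r)^2\,dr .$$
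*Consequently $\rho\ge\rho^*$.*

This is the classical half of our result. Expressing the cost of an index policy as an integral over prices goes back to Whittle (1980); see Scully et al. (2020) for a version in queueing. The next section shows that the bound is tight.

## 3 Algorithms

We first recall two simple algorithms and then present ours.

### 3.1 Naive Algorithms

*Round-Robin* shares the machine equally and ignores the bars. *Repeated explore-then-commit* (Benomar et al., 2025) runs Round-Robin until some Poisson bar has advanced $k$ times, finishes that job, and repeats. Neither algorithm adapts the amount of exploration to the sizes present in the instance.

### 3.2 Proposed Algorithm

Our algorithm, Scouts and Rising Prices (SRP), raises the price geometrically. At each price it applies a nearly optimal one-job rule to the jobs. It learns this rule from a few randomly chosen *scouts*, which run ahead of the other jobs.

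Fix $\epsilon\in(0,1]$ and set
$$b=e^\epsilon,\qquad r_k=b^k\ (k\in\mathbb Z),\qquad \kappa=\epsilon^5,\qquad A=\epsilon^{-15},\qquad\eta=\epsilon^9 .$$
A rule is *clipped at price $r$* if $\kappa r\le\sigma\le r/\kappa$. For a rule clipped at price $1$, let $c_\sigma(x)$ be its expected cost at price $1$ on a job of size $x$. Define
$$f_\sigma(p)=\chi(p)\,\mathbb E\big[c_\sigma(e^{\epsilon U}p)\big].$$
Here $U$ is uniform on $[0,1]$, and the cutoff $\chi$ is $1$ on $[0,A]$, is $0$ on $[2A,\infty)$, and is linear in between.

Lemma 3 in Appendix A provides a finite *menu* $\mathcal M$ of rules clipped at price $1$ with the following property. For every rule $\sigma$ clipped at price $1$, some $\sigma'\in\mathcal M$ satisfies
$$|f_\sigma(p)-f_{\sigma'}(p)|\le\kappa\min\{p,1\}\quad\text{for all }p>0.\tag{2}$$

> **Algorithm 1: SRP**
>
> 1. Make each job a scout independently with probability $\eta$. Draw independent uniform variables $U_1,\dots,U_n\in[0,1]$.
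> 2. For each level $k\in\mathbb Z$ in increasing order, until all jobs are complete:
>    - Choose $\sigma\in\mathcal M$ minimizing $\sum_j f_\sigma(p_j/r_k)$ over the completed scouts, breaking ties in a fixed order. Let $\sigma_k$ be this rule with time measured in units of $r_k$.
>    - Visit the unfinished jobs one at a time, in a fresh uniformly random order.
>    - Run a scout at full speed until it completes or reaches age $2Ar_{k+1}$.
>    - Run any other job $j$ at speed $e^{-\epsilon U_j}$ until it completes or $\sigma_k$ stops. Skip it if $\sigma_k$ has already stopped on the display seen so far.

In the last step, $\sigma_k$ reads the display as a function of the time for which the job has occupied the machine. The job therefore behaves exactly like a job of size $e^{\epsilon U_j}p_j$.

The levels up to $k$ take total time at most $2Anr_{k+1}$, which tends to $0$ as $k\to-\infty$. All jobs complete by a finite level because $\sigma_k\ge\kappa r_k$.

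The following theorem is proved in Appendix A.

**Theorem 2.** *There is an absolute constant $C$ such that, for every law of the bar, every $\epsilon\in(0,1]$ and every instance, SRP satisfies*
$$\mathbb E[\mathrm{ALG}]\le(\rho^*+C\epsilon)\,\mathrm{OPT}+C\epsilon^{-40}P .$$

**Corollary 1.** *For every law of the bar, $\rho=\rho^*$.*

*Proof.* Theorem 1 gives $\rho\ge\rho^*$. Theorem 2 gives $\rho\le\rho^*+C\epsilon$ for every $\epsilon\in(0,1]$. ∎

**Remark 1.** Theorem 1 applies even to a scheduler that is told $\mu$. Thus, in terms of the asymptotic ratio, arbitrary unknown sizes are no harder than independent sizes from the worst known distribution.

**Remark 2.** Corollary 1 holds with the same value on $m$ identical machines, whose optimum lies between $\mathrm{OPT}/m$ and $\mathrm{OPT}/m+P$. The bound in Theorem 1 is simply divided by $m$. For the upper bound, list-schedule the visits within each level. A job completing in level $k$ then finishes by $1/m$ times its one-machine completion time, plus $\sum_{i\le k}2Ar_{i+1}$. This sum is $O(\epsilon^{-21}p_j)$, because $bp_j>\kappa r_{k-1}$.

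### 3.3 Gap between the Strict and Asymptotic Ratios

We do not know whether $\bar\rho=\rho$ for every bar. When a few jobs account for most of $\mathrm{OPT}$, there are too few scouts to learn from, and the term $C\epsilon^{-40}P$ dominates. We have not optimized this term. The menu is obtained by compactness, and we make no claim about the time needed to compute it. The next section gives bounds that also hold for $\bar\rho$.

## 4 Fine and Coarse Progress Bars

We now evaluate (1) for Poisson bars of large granularity, and then consider bars that carry very little information.

### 4.1 Fine Bars

Let $\nu$ be a law on $\mathbb R$ with bounded support. Draw $\theta\sim\nu$ and observe $X_t=\theta t+B_t$, where $B$ is an independent standard Brownian motion. Taking the supremum over randomized stopping times of $X$, define
$$V_\nu(x)=\sup_\tau\mathbb E\big[(\theta-x-\tau)\mathbf 1[\tau<\infty]\big].$$
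With $\theta'$ an independent copy of $\theta$, put
$$c(\nu)=\mathbb E\max\{\theta,\theta'\}-2\int_0^1\inf_{x\in\mathbb R}\{V_\nu(x)+qx\}\,dq,\qquad c^*=\sup_\nu c(\nu).$$
Translating $\nu$ does not change $c(\nu)$. The next theorem is proved in Appendix B.

**Theorem 3.** *For the Poisson bar, $\lim_{g\to\infty}g^{1/3}(\rho_g-1)=c^*$. Moreover,*
$$0.349<\tfrac34\pi^{-2/3}\le c^*\le\liminf_{g\to\infty}g^{1/3}(\bar\rho_g-1)\le\limsup_{g\to\infty}g^{1/3}(\bar\rho_g-1)<0.731 .$$

The corresponding constants of Benomar et al. (2025) are $1/36\approx0.028$ and $12^{1/3}\approx2.29$.

### 4.2 Coarse Bars

**Theorem 4.** *If $\varphi$ is almost surely constant, then $\rho=\bar\rho=2$. Otherwise $\bar\rho<2$. In particular, $\bar\rho_g<2$ for every $g\ge1$.*

The proof is in Appendix C. The margin below $2$ that it gives is tiny, and its purpose is to cover every law of the bar. We claim no priority for the single-signal setting of Cosson et al. (2026).

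## 5 Proof of Theorem 1

For a function $\Gamma:(0,\infty)\to[0,\infty)$, define
$$\Gamma^\dagger(q)=\sup_{r>0}(\Gamma(r)-rq)^+,\qquad\|\Gamma\|^2=2\int_0^\infty\Gamma^\dagger(q)\,dq .$$
Both our lower and upper bounds rest on the following lemma.

**Lemma 1.** *The functional $\|\cdot\|$ is monotone, positively homogeneous and subadditive. If $\Gamma$ is concave and nondecreasing with $\Gamma(0+)=0$, then $\|\Gamma\|^2=\int_0^\infty\Gamma'(r)^2\,dr$.*

*Proof.* Monotonicity is clear, and homogeneity follows by rescaling $q$. For $s\in(0,1)$ we have
$$(\Gamma_1+\Gamma_2)^\dagger(q)\le\Gamma_1^\dagger(sq)+\Gamma_2^\dagger((1-s)q).$$
Hence $\|\Gamma_1+\Gamma_2\|^2\le\|\Gamma_1\|^2/s+\|\Gamma_2\|^2/(1-s)$, and optimizing $s$ gives subadditivity. In the concave case, $\Gamma^\dagger(q)=\int_0^\infty(\Gamma'(r)-q)^+dr$. Integrating over $q$ gives the last claim. ∎

We bound each $\tau_k$ separately. We leave free the probability that a given job is among the first $k$ to finish, and dualize the constraint on the sum of these probabilities. Kano et al. (2019) use this device to bound the time of the $k$-th output in good arm identification.

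*Proof of Theorem 1.* We may assume $\mathbb E[\mathrm{ALG}]<\infty$. Fix $k$. Let $a_j$ be the age of job $j$ at time $\tau_k$, and let $q_j$ be the probability that it has completed by then. Then $\sum_ja_j\le\tau_k$ and $\sum_jq_j\ge k$.

Regard the scheduler's randomness and the sizes and bars of the other jobs as a seed. This seed is independent of job $j$. By nonanticipation, $a_j$ is then a rule for job $j$, so
$$\mathbb E[a_j]+r(1-q_j)\ge G_\mu(r)\quad\text{for every }r>0.$$
Summing over $j$ and optimizing $r$ gives $\mathbb E[\tau_k]\ge nG_\mu^\dagger(1-k/n)$.

The function $G_\mu^\dagger$ is nonincreasing, and it vanishes on $[1,\infty)$ because $G_\mu(r)\le r$. Therefore
$$\mathbb E[\mathrm{ALG}]\ge n\sum_{i=0}^{n-1}G_\mu^\dagger(i/n)\ge\frac{n^2}{2}\|G_\mu\|^2 ,$$
which is the first claim by Lemma 1. Also $\mathbb E[\mathrm{OPT}]=\binom n2\|H_\mu\|^2+O(n)$ and $\mathbb E[P]=O(n)$. Letting $n\to\infty$ shows that $\rho\ge\|G_\mu\|^2/\|H_\mu\|^2$. ∎

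## 6 Conclusion

We showed that the optimal asymptotic competitive ratio of scheduling with any stochastic progress bar is given by the one-job formula (1). An algorithm that learns its stopping rules from scouts comes arbitrarily close to this ratio. For Poisson bars we identified the coefficient of $g^{-1/3}$, and we characterized the bars that improve on Round-Robin. It remains open whether the strict and asymptotic ratios coincide, and whether $c^*$ has a closed form.

## A Proof of Theorem 2

We prove the theorem through four lemmas. All constants in $O(\cdot)$ are absolute.

Fix an instance. Let $N(t)$ be the number of jobs larger than $t$, and let $H(r)=\int_0^rN(t)\,dt$. Then $\int N=P$ and $\int N^2=S$.

Let $\tilde\mu$ be the sum over $j$ of the laws of $e^{\epsilon U_j}p_j$, and write $G=G_{\tilde\mu}$. Since $H_{\tilde\mu}\le bH$, we have
$$\|G\|^2\le\rho^*b^2S,\qquad \rho^*\le4 .\tag{3}$$

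Write the number of scouts larger than $t$ as $\eta(N(t)+Z(t))$. This number is binomial, so $\mathbb E[Z(t)^2]\le N(t)/\eta$. Hence
$$\mathbb E\|Z\|_2^2\le P/\eta,\tag{4}$$
where $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$.

For a sequence $u=(u_k)_{k\in\mathbb Z}$, define the weighted norm $|u|_*^2=\sum_ku_k^2/r_k$.

**Lemma 2.** *Let $u$ be a nonnegative sequence.*

1. *The function $\Gamma_u$ that equals $u_k$ at $r_k$ and $0$ elsewhere satisfies $\|\Gamma_u\|\le|u|_*$.*
2. *The partial sums $v_k=\sum_{i\le k}u_i$ satisfy $|v|_*\le(3/\epsilon)|u|_*$.*
3. *If $u_k=\int_0^{Dr_k}|f|$ for some $D>0$, then $|u|_*\le\sqrt{8D/\epsilon}\,\|f\|_2$.*

*Proof.* For the first claim, bound the supremum by a sum and use $2\int_0^\infty(u_k-r_kq)^+dq=u_k^2/r_k$.

For the second, the shifted sequence $(u_{k-m})_k$ has norm $b^{-m/2}|u|_*$, and $\sum_{m\ge0}b^{-m/2}\le3/\epsilon$.

For the third, $F(r)=\int_0^{Dr}|f|$ is nondecreasing. Hardy's inequality then gives
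$$(1-1/b)\,|u|_*^2\le\int_0^\infty\frac{F(r)^2}{r^2}\,dr\le4D\|f\|_2^2 ,$$
and $1-1/b\ge\epsilon/2$. ∎

A rule clipped at price $r$ abandons only jobs larger than $\kappa r$. On a job of size $x$ it therefore satisfies
$$\ell_r(\sigma)\le(2/\kappa)\min\{x,r\}.\tag{5}$$

**Lemma 3.** *For every rule clipped at price $1$, the function $f_\sigma$ is $8/(\kappa\epsilon)$-Lipschitz. A finite menu satisfying (2) exists.*

*Proof.* We have
$$\mathbb E\big[c_\sigma(e^{\epsilon U}p)\big]=\frac1\epsilon\int_p^{bp}\frac{c_\sigma(x)}{x}\,dx .$$
By (5), this function is at most $2/\kappa$. Its derivative is $(c_\sigma(bp)-c_\sigma(p))/(\epsilon p)$ almost everywhere, which is at most $2b/(\kappa\epsilon)$ in absolute value. Since $0\le\chi\le1$ and $\chi$ is $1$-Lipschitz, the first claim follows.

All the functions $f_\sigma$ vanish beyond $2A$. They also agree on $[0,\kappa/b]$, where the job always completes. By the Arzelà–Ascoli theorem, finitely many of them form a $(\kappa^2/b)$-net in the supremum norm. This net satisfies (2). ∎

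Every scout of size at most $2Ar_k$ has completed before level $k$, and larger scouts contribute zero to the sum in Algorithm 1. Thus $\sigma_k$ minimizes that sum over all scouts. In particular, the rules $\sigma_k$ depend only on the set of scouts.

By the end of level $k$, every other job has been run according to $\bar\sigma_k=\sup_{i\le k}\sigma_i$. This is a rule clipped at price $r_k$. We use independent seeds for different jobs and levels. Given the set of scouts, define
$$J_k(\sigma)=\int\mathbb E[\ell_{r_k}(\sigma)\mid p]\,\tilde\mu(dp),\qquad\Delta_k=J_k(\bar\sigma_k)-G(r_k)\ge0 .$$

**Lemma 4.** $|\Delta|_*\le O(\epsilon)\sqrt S+O(\epsilon^{-15})\|Z\|_2$.

*Proof.* We first bound $\delta_k=J_k(\sigma_k)-G(r_k)$. Write $r=r_k$. There are four sources of error.

*Clipping.* For any rule $\sigma$, the clipped rule $\sigma'=\max\{\min\{\sigma,r/\kappa\},\kappa r\}$ satisfies
$$\ell_r(\sigma')\le(1+\kappa)\ell_r(\sigma)+\min\{p,\kappa r\}.$$
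Indeed, truncation adds the price $r$ only when work $r/\kappa$ has already been spent. Restricting to clipped rules thus costs at most $2b\kappa H(r)+bH(\kappa r)$.

*Cutoff.* For a clipped rule, let $f$ be the function $f_\sigma$ of its rescaling to price $1$. By (5),
$$0\le J_k(\sigma)-\sum_jrf(p_j/r)\le\frac{2r}{\kappa}N(Ar)\le\frac{2}{\kappa A}H(Ar).$$

*Menu.* By (2), restricting to the menu raises the infimum of $\sum_jrf(p_j/r)$ by at most $\kappa H(r)$.

*Estimation.* By Lemma 3, every such $f$ satisfies
$$\Big|\frac1\eta\sum_{j\text{ scout}}rf(p_j/r)-\sum_jrf(p_j/r)\Big|=\Big|\int_0^{2Ar}f'(t/r)Z(t)\,dt\Big|\le\frac8{\kappa\epsilon}\int_0^{2Ar}|Z| .$$

Combining these bounds gives
$$\delta_k\le(2b+1)\kappa H(r_k)+bH(\kappa r_k)+\frac2{\kappa A}H(Ar_k)+\frac{16}{\kappa\epsilon}\int_0^{2Ar_k}|Z| .$$
By Lemma 2(3) and the values of $\kappa$ and $A$,
$$|\delta|_*\le O(\epsilon^2)\sqrt S+O(\epsilon^{-14})\|Z\|_2 .$$

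It remains to pass from $\sigma_k$ to $\bar\sigma_k$. Any two rules satisfy, pathwise,
$$\ell_{r_k}(\sigma\vee\sigma')+\ell_{r_{k-1}}(\sigma\wedge\sigma')\le\ell_{r_k}(\sigma)+\ell_{r_{k-1}}(\sigma').$$
This is an equality when $\sigma\ge\sigma'$. Otherwise, the left side minus the right side is $(r_k-r_{k-1})(\mathbf 1[\sigma'<p]-\mathbf 1[\sigma<p])\le0$.

Apply this with $\sigma=\sigma_k$ and $\sigma'=\bar\sigma_{k-1}$, and use $J_{k-1}(\sigma\wedge\sigma')\ge G(r_{k-1})$. We obtain $\Delta_k\le\delta_k+\Delta_{k-1}$. By (5), $\Delta_k\to0$ as $k\to-\infty$, so $\Delta_k\le\sum_{i\le k}\delta_i$. Lemma 2(2) finishes the proof. ∎

Let $W_k$ be the time at which level $k$ ends and $Q_k$ the number of jobs then unfinished. Put $L_k=W_k+r_kQ_k$. These quantities, and the lengths of all visits, do not depend on the random visiting orders.

**Lemma 5.** $\mathbb E[\mathrm{ALG}]\le\frac b2\,\mathbb E\|\Gamma_L\|^2+\frac b2P$.

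*Proof.* Condition on everything except the visiting orders. Suppose job $j$ completes in level $k$, during a visit of length $w\le bp_j$. Each other visit in that level precedes it with probability $1/2$. Its expected completion time is therefore $(W_{k-1}+W_k+w)/2$. Hence the conditional expectation of $\mathrm{ALG}$ is at most
$$\sum_k(Q_{k-1}-Q_k)\frac{W_{k-1}+W_k}{2}+\frac b2P .$$

The $k$-th summand is the area under the segment joining $(Q_k,W_k)$ and $(Q_{k-1},W_{k-1})$. Both endpoints satisfy $W+r_{k-1}Q\le\max\{L_{k-1},L_k\}$. So every point $(q,W)$ of the segment satisfies
$$W\le\max_{i\in\{k-1,k\}}(L_i-r_iq/b)\le\Gamma_L^\dagger(q/b).$$
The intervals $(Q_k,Q_{k-1})$ are disjoint. The total area is thus at most $\int_0^\infty\Gamma_L^\dagger(q/b)\,dq=\frac b2\|\Gamma_L\|^2$. ∎

*Proof of Theorem 2.* A scout contributes at most $2\min\{p_j,2Ar_{k+1}\}$ to $L_k$. The scouts together therefore contribute at most
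$$s_k=2\eta\int_0^{2Abr_k}(N+Z).$$
Lemma 2(3) gives $|s|_*\le O(\epsilon)(\sqrt S+\|Z\|_2)$.

Any other job contributes $\ell_{r_k}(\bar\sigma_k)$, evaluated at its slowed size. Define this nonnegative quantity for the scouts as well, and write its sum over all $n$ jobs as $J_k(\bar\sigma_k)+F_k$. Given the set of scouts, $F_k$ is a sum of independent centered variables. By (5),
$$\mathbb E|F|_*^2\le\Big(\frac{2b}\kappa\Big)^2\sum_j\sum_k\frac{\min\{p_j,r_k\}^2}{r_k}=O(\epsilon^{-11})P .$$

We now have $L_k\le G(r_k)+\Delta_k+|F_k|+s_k$. Lemmas 1, 2(1) and 4 give
$$\|\Gamma_L\|\le\|G\|+O(\epsilon)\sqrt S+O(\epsilon^{-15})\|Z\|_2+|F|_* .$$
Square this using $(x+y)^2\le(1+\epsilon)x^2+(2/\epsilon)y^2$, where $x$ is the sum of the first two terms. By (3) and (4),
$$\mathbb E\|\Gamma_L\|^2\le(\rho^*+O(\epsilon))S+O(\epsilon^{-40})P .$$
The theorem follows from Lemma 5 and $S\le2\,\mathrm{OPT}$. ∎

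## B Proof of Theorem 3

Write $h=g^{-1/3}$. Lemmas 6 and 7 give the numerical bounds. Lemma 8 treats laws concentrated on a narrow range of sizes, and Lemma 9 reduces general laws to narrow ones.

The *mutual delay* of two jobs is the sum of the age of each at the completion of the other. For a schedule without idle time, $\mathrm{ALG}$ equals $P$ plus the sum of the mutual delays over unordered pairs.

**Lemma 6.** $\limsup_{g\to\infty}(\bar\rho_g-1)/h<0.731$.

*Proof.* Use repeated explore-then-commit with threshold $k\le g$. Consider two jobs of sizes $x\le y$. They leave Round-Robin at ages
$$T=x\min\{\gamma/g,1\},\qquad T'=y\min\{\gamma'/g,1\},$$
where $\gamma,\gamma'$ are independent $\mathrm{Gamma}(k,1)$ variables.

Their mutual delay is at most $x+T+(y-x)\mathbf 1[T'<T]$, and $T'<T$ implies $\gamma/\gamma'>y/x$. Hence
$$\bar\rho_g\le1+\frac kg+\sup_{z\ge0}z\,\mathbb P[\gamma/\gamma'-1>z].$$

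As $k\to\infty$, the variable $\sqrt{k/2}\,(\gamma/\gamma'-1)$ converges in law to a standard normal variable $\xi$. Its second moment is $k(k+1)/((k-1)(k-2))$, which stays bounded. Using Chebyshev's inequality for large arguments, the supremum equals $(M+o(1))\sqrt{2/k}$, where
$$M=\max_{z\ge0}z\,\mathbb P[\xi>z]<0.17 .$$
Take $k=\lceil(M^2/2)^{1/3}g^{2/3}\rceil$. The resulting constant is $3(M^2/2)^{1/3}<0.731$. ∎

**Lemma 7.** $c^*\ge\frac34\pi^{-2/3}$.

*Proof.* Let $\nu$ be $\mathcal N(0,v)$ conditioned on $[-R,R]$. Let $m_t$ and $v_t$ be the posterior mean and variance of $\theta$ at time $t$. The filtering equation states that $dm_t=v_t\,d\hat B_t$ for a Brownian motion $\hat B$ (Liptser and Shiryaev, 2001).

The posterior is a normal law of variance at most $v$, conditioned on an interval. Such conditioning does not increase the variance (Brascamp and Lieb, 1976), so $v_t\le v$. With $\lambda=2/v^2$, the process $e^{\lambda(m_t-t)}$ is therefore a supermartingale starting at $1$.

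Since $z\le e^{\lambda z-1}/\lambda$, optional stopping gives $V_\nu(x)\le e^{-1-\lambda x}/\lambda$. Choosing $x=-(1+\log q)/\lambda$ yields
$$2\int_0^1\inf_x\{V_\nu(x)+qx\}\,dq\le-\frac2\lambda\int_0^1q\log q\,dq=\frac{v^2}4 .$$
As $R\to\infty$, $\mathbb E\max\{\theta,\theta'\}\to\sqrt{v/\pi}$. Thus $c^*\ge\sqrt{v/\pi}-v^2/4$, and we take $v=\pi^{-1/3}$. ∎

**Lemma 8.** *Fix $K>0$. Let $\theta\sim\nu$ be supported on $[0,K]$, and let $\mu$ be the law of $p=1+h\theta$. Then, uniformly in $\nu$ as $g\to\infty$,*
$$\|G_\mu\|^2-\|H_\mu\|^2=h\,(c(\nu)+o(1)).$$

*Proof.* Since $\ell_r(\sigma)=p-(p-r-\sigma)\mathbf 1[\sigma<p]$, we have $G_\mu(1+hx)=\mathbb E[p]-hV^g(x)$, where
$$V^g(x)=\sup_\sigma\mathbb E\big[(\theta-x-\sigma/h)\mathbf 1[\sigma<p]\big].$$
Also $G_\mu(r)=r$ for $r\le1$, and $G_\mu(r)=\mathbb E[p]$ for $r\ge1+hK$. Together with $\|H_\mu\|^2=1+h\,\mathbb E\min\{\theta,\theta'\}$, the definition of $\|\cdot\|$ gives
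$$\frac{\|G_\mu\|^2-\|H_\mu\|^2}{h}=\mathbb E\max\{\theta,\theta'\}-2\int_0^1\inf_{x\in[0,K]}\{V^g(x)+qx\}\,dq .$$
The infimum in $c(\nu)$ can likewise be restricted to $[0,K]$. It therefore suffices to show that $V^g(x)-V_\nu(x)\to0$ uniformly in $\nu$ and $x\in[0,K]$.

Measure age in units of $h$. In both problems, stopping after time $K$ has negative payoff, so we may stop by time $K$ or never. Fix an integer $m$ and put $s=K/m$. Rounding a stopping time up to a multiple of $s$ loses at most $s$. It remains to compare the two problems on this grid, where all payoffs are bounded by $2K$ in absolute value.

For large $g$, no job completes by age $hK$. The cap of $g$ jumps is reached by then with probability $o(1)$, so we may remove it. The jump counts $\Pi_1,\dots,\Pi_m$ in the grid intervals are then, given $\theta$, independent Poisson variables of mean $sh^{-2}/(1+h\theta)$.

Given these counts, the jump locations carry no information about $\theta$ and can be generated from the seed. The same holds for the Brownian path given its $m$ increments.

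Put $Y_i=h(sh^{-2}-\Pi_i-U_i)$, with independent uniform $U_i\in[0,1)$. Observing $Y_i$ is equivalent to observing $\Pi_i$ and an independent seed. By the local limit theorem for Poisson laws, $Y_i$ converges in total variation to $\mathcal N(s\theta,s)$, uniformly in $\theta\in[0,K]$. This is the law of a Brownian increment, so the two grid values differ by $o(1)$. Let $g\to\infty$ and then $m\to\infty$. ∎

**Lemma 9.** *For every $\epsilon\in(0,1)$ there is $K'$ such that the following holds for all sufficiently large $g$. For every law $\mu$, there is a partition of $(0,\infty)$ into intervals $I\subseteq[l_I,l_I(1+K'h)]$ whose restrictions $\mu_I$ satisfy*
$$G_\mu(r)\le\sum_IG_{\mu_I}(r)+O(\epsilon)\,h\,H_\mu(r)\quad\text{for all }r>0 .$$
*The constant in $O(\epsilon)$ is absolute.*

*Proof.* Put $J=\lceil K/\epsilon\rceil$ and $K'=41JK$, where $K\ge1$ is large enough that
$$\sup_{u\ge0}u\,e^{-\epsilon(K+0.4u)^2}\le\epsilon,\qquad\sup_{u\ge5K}(u+K')\,e^{-\epsilon u^2/25}\le\epsilon .\tag{6}$$
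All $o(\cdot)$ terms below are uniform in $\mu$, $r$ and $p$.

*The partition.* Divide the axis of log-sizes into cells of width $20Kh$, and group them into blocks of $J$ consecutive cells. In each block, cut at the midpoint of a cell of least $\mu$-mass. The intervals between consecutive cuts have log-width at most $40JKh$, so they have the required form for small $h$.

Fix $r$ and let $I$ be its interval. Call $p$ *near* if $|\log(p/r)|<5Kh$. Call $r$ *interior* if all near sizes lie in $I$.

If $r$ is not interior, all near sizes lie in a chosen cell. For small $h$, every size in the block of that cell is at least $r/2$. Hence
$$r\,\mu(\text{near sizes})\le2H_\mu(r)/J .\tag{7}$$

*The rule.* Let $\sigma_I$ be a rule whose cost for $\mu_I$ is within $\epsilon hH_\mu(r)$ of $G_{\mu_I}(r)$. Since $p-r\le K'hr$ on $I$, we may assume that it stops by age $K'hr$ or never.

To *keep* a job means to run it until completion or age $2r$. Our rule first runs the job to age $t_0=\epsilon hr$. Let $Y=\sqrt{\Pi_0/\lambda}$, where $\Pi_0$ is the number of jumps so far and $\lambda=\epsilon h^{-2}$. It then proceeds as follows.

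- If $Y<1-Kh$, it abandons the job.
- If $Y>1+Kh$, it keeps the job.
- Otherwise the test is *undecided*. For interior $r$, it applies $\sigma_I$ to the subsequent jumps as if the job were new, and keeps the job if $\sigma_I$ does not stop. For other $r$, it keeps the job.

The cap of $g$ jumps does not affect the test for large $g$. Without the cap, $\Pi_0$ is Poisson with mean $\lambda y^2$, where $y=\sqrt{r/p}$. The Chernoff bound and the inequality $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ give
$$\mathbb P[Y-y\ge z]\le e^{-\lambda z^2},\qquad\mathbb P[y-Y\ge z]\le e^{-\lambda z^2}\qquad(z\ge0).$$

*Its cost.* Write $w=\min\{p,r\}$. The correct verdict is to keep when $p\le r$ and to abandon otherwise. It costs at most $(1+\epsilon h)w$, as does completion during the test.

Suppose first that $|\log(p/r)|\ge1/2$. Any other outcome has probability at most $\exp(-\lambda\max\{1,y^2\}/25)$ and costs at most $3r=3w\max\{1,y^2\}$. Its contribution is $o(h)w$.

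Now let $|\log(p/r)|=uh<1/2$. Then $p<2r$, $|y-1|\ge0.4uh$ and $|p-r|\le2uhw$. Apart from $t_0\le2\epsilon hw$, the possible excess costs are as follows.

1. The opposite verdict has probability at most $e^{-\epsilon(K+0.4u)^2}$ and excess at most $|p-r|$. By (6) it contributes $O(\epsilon)hw$.
2. If $p$ is not near, an undecided test has probability at most $e^{-\epsilon u^2/25}$ and excess at most $|p-r|+K'hr$. By (6) it also contributes $O(\epsilon)hw$.
3. If $p$ is near and $r$ is not interior, an undecided test has excess at most $10Khr$. By (7), its integral over such $p$ is at most $20\epsilon hH_\mu(r)$.
4. If $p$ is near and $r$ is interior, the remaining expected cost after an undecided test is at most $\mathbb E[\ell_r(\sigma_I)\mid p]+o(h)r$. This uses the independent increments of the Poisson process. The cap is reached with probability $o(1)$, and all possible costs are within $O(K'h)r$ of $r$.

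Since $\mathbb E[\ell_r(\sigma_I)\mid p]\ge w$, integrating over $p$ gives
$$G_\mu(r)\le G_{\mu_I}(r)+\sum_{I'\ne I}H_{\mu_{I'}}(r)+O(\epsilon)hH_\mu(r).$$
The claim follows from $H_{\mu_{I'}}\le G_{\mu_{I'}}$. ∎

*Proof of Theorem 3.* Corollary 1 and Lemma 8 give $\liminf(\rho_g-1)/h\ge c^*$. Together with $\rho_g\le\bar\rho_g$ and Lemmas 6 and 7, this proves the chain of inequalities. In particular, $c^*$ is finite.

For the matching upper bound, fix $\epsilon$ and a law $\mu$ with finite mean. Take the partition of Lemma 9 and put $\bar G=\sum_IG_{\mu_I}$.

Outside the interior of $I$ we have $G_{\mu_I}=H_{\mu_I}$, since it is optimal to abandon at once or never. On $I$, therefore,
$$\bar G'=G_{\mu_I}'+a_I,\qquad H_\mu'=H_{\mu_I}'+a_I,$$
where $a_I$ is the mass above $I$. Moreover, $\int_I(G_{\mu_I}'-H_{\mu_I}')=0$. By Lemma 1, and by Lemma 8 after rescaling,
$$\|\bar G\|^2-\|H_\mu\|^2=\sum_I\big(\|G_{\mu_I}\|^2-\|H_{\mu_I}\|^2\big)\le(c^*+o(1))\,h\sum_Il_I\,\mu(I)^2 .$$
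The last sum is at most $\mathbb E\min\{p,p'\}=\|H_\mu\|^2$.

Lemmas 1 and 9 give $\|G_\mu\|\le\|\bar G\|+O(\epsilon)h\|H_\mu\|$. All these estimates are uniform in $\mu$, so Corollary 1 yields $\limsup(\rho_g-1)/h\le c^*+O(\epsilon)$. Let $\epsilon\to0$. ∎

## C Proof of Theorem 4

Suppose first that the bar is almost surely constant. A rule is then an age threshold chosen independently of the size. For exponential sizes of mean $1$, the threshold $t$ costs $1-e^{-t}+re^{-t}$. Hence $G_\mu(r)=\min\{r,1\}$, and the ratio in (1) is $2$. Theorem 1 and Round-Robin give $\rho=\bar\rho=2$.

Otherwise $m(x)=\mathbb E[\varphi(x)]$ is nondecreasing and not constant on $(0,1)$. Put $\lambda=1/50$. There are $0<v<v'<1$ with $v'\le ve^{\lambda/2}$ and $m(v')>m(v)$. Set
$$\epsilon=\min\{m(v')-m(v),\ \lambda/2,\ \log(1/v')\}.$$

*The algorithm.* Draw $U$ uniformly from $[0,1]$, and proceed in rounds with age limits $e^{\epsilon(k+U)}$, $k\in\mathbb Z$. Consider the round that raises the limit from $a$ to $a'=e^\epsilon a$. Mark each unfinished job independently, with probability equal to its display at age $v'a'\le a$. Visit the marked jobs in random order, and then the others in random order. Run each until it completes or reaches age $a'$.

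*One pair.* Take sizes $x\le y$ and put $u=\log(y/x)$. Consider the round with $a<x\le a'$. Then $a=xe^{-\epsilon V}$, with $V$ uniform on $(0,1]$.

Given $U$, the job of size $y$ is visited first with probability
$$\tfrac12-\tfrac12\big(m(v'a'/x)-m(v'a'/y)\big).$$
This is always at most $1/2$. If $u\ge\lambda$, then $v'a'/x\ge v'$ and $v'a'/y\le v$, so it is at most $(1-\epsilon)/2$.

The mutual delay is $x+a$ if the job of size $x$ is visited first. Otherwise it is at most $x+a'-(x-a)\mathbf 1[y\le a']$, and this bound is at least $x+a$. We also have
$$\mathbb E\Big[\frac{a+a'}2\Big]=x\frac{\sinh\epsilon}\epsilon\le x\Big(1+\frac{\epsilon^2}5\Big),\qquad\mathbb E[a'-a]\ge\epsilon x,\qquad\mathbb E\big[(x-a)\mathbf 1[V\le\tfrac12]\big]\ge\frac{\epsilon x}{10}.$$
If $u\le\epsilon/2$, then $V\le1/2$ implies $y\le a'$. If $u\ge\lambda$, then $y>a'$. The expected mutual delay is therefore at most
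$$D(x,y)=x\Big(2+\frac{\epsilon^2}5-\frac\epsilon{20}\mathbf 1[u\le\epsilon/2]-\frac{\epsilon^2}2\mathbf 1[u\ge\lambda]\Big).$$
We extend $D$ symmetrically.

*Summing over pairs.* Let $S_0$ and $S_1$ be the parts of the sum $S$ in which $|\log(p_i/p_j)|\le\epsilon/2$ and $|\log(p_i/p_j)|<\lambda$, respectively.

Divide the log-sizes into cells of width $\epsilon/2$. Let cell $i$ contain $n_i$ jobs and have smallest possible size $l_i$. Then $S_0\ge\sum_il_in_i^2$, and
$$S_1\le e^{\epsilon/2}\sum_{|i-j|\le2\lambda/\epsilon+1}\frac{l_in_i^2+l_jn_j^2}2\le e^{\epsilon/2}\Big(\frac{4\lambda}\epsilon+3\Big)S_0\le\frac{6\lambda}\epsilon S_0 .$$
Consequently,
$$\sum_{i,j}D(p_i,p_j)\le\Big(2+\frac{\epsilon^2}5\Big)S-\frac{5\epsilon^2}{12}S_1-\frac{\epsilon^2}2(S-S_1)\le\Big(2-\frac{\epsilon^2}5\Big)S .$$
Since $D(p,p)\ge p$, we conclude that
$$\mathbb E[\mathrm{ALG}]\le P+\frac12\Big(\sum_{i,j}D(p_i,p_j)-P\Big)\le\Big(2-\frac{\epsilon^2}5\Big)\mathrm{OPT}.$$
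Thus $\bar\rho<2$. ∎
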